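# The Price of Correlation in High-Dimensional Uncertainty Quantification: Sharp Rates for Gaussian Mixtures and Arbitrarily Dependent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic spectral methods converge at dimension-independent rates when the output is holomorphic and the parameters are independent. This paper determines how much of this theory survives under dependence. Suppose that the influence of the $j$-th parameter decays like $j^{-\beta}$, with $\beta>1$, and that $m$ simulations are allowed. First, we show that dependence costs nothing for surrogate modeling: the error $m^{-(\beta-1/2)}$ is attainable under every bounded joint law and for Gaussian mixtures. Second, we show that dependence can halve the rate for the mean value. The exponent $2\beta-1$ known for independent uniform parameters drops to $\beta-1/2$ for every deterministic adaptive method, even for a density arbitrarily close to the uniform one. Randomization raises the exponent only to $\beta$. Third, we show that Gaussian mixtures with a fixed number of components lie in between. For arbitrary covariance matrices, their optimal exponents are $2\beta-3/2$ for deterministic methods and $2\beta-1/2$ for randomized methods. All upper and lower bounds are uniform in the dimension and match up to an arbitrarily small loss in the exponent.

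## I. Introduction

The performance of a fabricated device depends on many random parameters, and each evaluation of it requires an expensive simulation. Two tasks are central in uncertainty quantification: building a surrogate model of the output, and computing its mean value. For independent parameters, both can be solved much faster than by Monte Carlo, at rates that do not depend on the dimension [4]–[10]. The mean value is the easier task, and sparse grids compute it with twice the convergence exponent of the best surrogate [7].

Process variations, however, are often dependent and non-Gaussian. Cui and Zhang [1] identified the high-dimensional version of this case as an open question. They modeled the parameters by a Gaussian mixture, obtained orthonormal polynomials from a Cholesky factorization of the moment matrix, and fitted a sparse expansion on adaptively selected samples. Their error bound depends on how sparse the expansion happens to be. It therefore leaves open how many simulations correlated parameters require, and whether the rates of the independent theory remain attainable.

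**Contributions.** We answer these questions for the standard holomorphic model, in which the $j$-th parameter has influence $j^{-\beta}$. An entry $a$ in the last three rows of Table I means two things. Every law in the family admits the error $O(m^{-a+\varepsilon})$ with $m$ simulations. Moreover, one fixed law in the family forces an error of at least $c\,m^{-a-\varepsilon}$ for all $m$ and all methods. Here $\varepsilon>0$ is arbitrary.

**Table I. Convergence exponents.**

| Parameter law | Surrogate | Mean, deterministic | Mean, randomized |
|---|---|---|---|
| Independent uniform (from [6], [7]) | $\beta-\frac12$ | at least $2\beta-1$ | at least $2\beta-1$ |
| Gaussian mixtures, fixed number of components | $\beta-\frac12$ | $2\beta-\frac32$ | $2\beta-\frac12$ |
| Gaussian mixtures, common covariance, any number of components | $\beta-\frac12$ | $\beta-\frac12$ | $\beta$ |
| All laws on the cube | $\beta-\frac12$ | $\beta-\frac12$ | $\beta$ |

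The table combines three results.

- We construct surrogates that attain the rate of the independent theory with no assumption on the correlation (Theorem 1). The Cholesky basis can lose half an order, even when its best terms are known (Proposition 1).
- We give a mean value algorithm for Gaussian mixtures with arbitrary covariances, and prove that its deterministic and randomized rates are optimal (Theorems 2 and 3).
- We prove that arbitrarily weak non-Gaussian dependence can make the mean value as hard as the whole surrogate (Theorem 4). This happens for a generic bounded law, and also for a well-conditioned log-concave law.

For example, if $\beta=2$, a deterministic mean value of accuracy $\eta$ can be obtained from about $\eta^{-1/3}$ simulations for independent uniform parameters. The worst-case cost is about $\eta^{-2/5}$ for a Gaussian mixture and $\eta^{-2/3}$ for a general bounded law.

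## II. Preliminary

### A. Problem Setting

Fix $\beta>1$ and $\theta>0$, and put $b_j=\theta j^{-\beta}$. Let the parameter range $\Omega$ be $[-1,1]$ or $\mathbb R$. The class $\mathcal F_d$ consists of all outputs $y:\Omega^d\to\mathbb R$ that extend holomorphically to

$$
U_d=\Big\{z\in\mathbb C^d:\ \sum_j b_j\operatorname{dist}(z_j,\Omega)<1\Big\},
\qquad\text{with}\quad |y(z)|\le\exp\Big(\sum_j b_j|z_j|\Big). \tag{1}
$$

For $\Omega=[-1,1]$, this class contains the real $(b,1)$-holomorphic functions of unit norm [5], [6]. For $\Omega=\mathbb R$, it covers the usual lognormal diffusion models, up to normalization [10]. Our lower bounds use only polynomials that satisfy the bound in (1) on all of $\mathbb C^d$, so they also hold for the class in [6].

Let $\rho$ be the law of a sequence $\xi=(\xi_1,\xi_2,\dots)$. An output in $\mathcal F_d$ depends on the first $d$ entries. We consider three families of laws.

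- $\mathcal P_{\rm box}$ contains all laws on $[-1,1]^{\mathbb N}$. Here $\Omega=[-1,1]$.
- $\mathcal P_r$ contains all mixtures of at most $r$ Gaussian laws whose coordinates have means in $[-1,1]$ and variances at most $1$. The covariances are otherwise arbitrary. Here $\Omega=\mathbb R$.
- $\mathcal P_{\rm ker}$ contains the laws of $u+g$, where $u$ is any random element of $[-1,1]^{\mathbb N}$ and $g$ is an independent centered Gaussian sequence with variances at most $1$. These are mixtures with a common covariance and any number of components, possibly a continuum. Here $\Omega=\mathbb R$.

A deterministic method knows $\rho$, $d$ and $b$. It evaluates $y$ at no more than $m$ points of $\Omega^d$. Each point, as well as the final answer, may be any measurable function of the values already observed. A randomized method is a random choice of a deterministic one. We define

$$
\begin{aligned}
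e_m^{\rm sur}(\rho)&=\sup_d\ \inf_{\hat y}\ \sup_{y\in\mathcal F_d}\|y-\hat y\|_{L^2(\rho)},\\
e_m^{\rm det}(\rho)&=\sup_d\ \inf_{Q}\ \sup_{y\in\mathcal F_d}|\mathbb E[y(\xi)]-Q(y)|,
\end{aligned}
$$

where the infima run over deterministic methods. The quantity $e_m^{\rm ran}(\rho)$ is defined like $e_m^{\rm det}(\rho)$, with randomized methods and the root mean square error. Integrating a surrogate, and applying Monte Carlo to its residual, gives

$$
e_m^{\rm det}\le e_m^{\rm sur},\qquad e_{2m}^{\rm ran}\le m^{-1/2}e_m^{\rm sur}. \tag{2}
$$

The constants $C,c>0$ may depend on $\beta,\theta,r$ and on fixed auxiliary parameters. They never depend on $d$, $m$ or $y$, and in the upper bounds they do not depend on the law within its family. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the same sense. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

Jensen's inequality with the weights $b_j/\|b\|_1$ shows that, in all three families,

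$$
\mathbb E\exp\Big(4\sum_j b_j|\xi_j|\Big)\le \sup_j\mathbb E\exp(4\|b\|_1|\xi_j|)\le C. \tag{3}
$$

In particular, $\mathbb E[y^4]\le C$, so it suffices to prove the upper bounds for large $m$.

### B. Existing Results for Independent and Correlated Cases

Rates are often stated for $b\in\ell^p$. They translate to our notation through $\beta=1/p$, up to $\varepsilon$.

For independent uniform parameters, the exponent $\beta-1/2$ of sparse polynomial approximation goes back to [4], [5]. It is optimal and can be attained from samples [6], [8]. Zech and Schwab [7] proved the exponent $2\beta-1$ for the mean value. Their result applies to (1) after finitely many leading coordinates are subdivided. For independent Gaussian parameters, improved quadrature rates based on the vanishing of odd moments were obtained in [9], [10].

For dependent parameters, orthogonalized polynomials and adapted sampling rules were developed in [1]–[3]. There are two standard ways to obtain a dimension-independent rate, and each has a limitation.

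- One can compare $\rho$ with a dominating product law [3]. This requires a bound on the density ratio, which may grow exponentially with $d$ or fail to exist.
- One can approximate $y$ uniformly on the cube. This works for every bounded law but yields only the exponent $\beta-1$; see [5] and the recent distribution-free bounds in [11].

It is known that *exact* cubature can need many more nodes for general moment sequences than for special ones [12]. Relations between the hardest weighted integration problem and approximation go back to [13]. To our knowledge, sharp rates for the dependent families in Table I have not been determined before.

### C. Background

For tensors, $\langle\cdot,\cdot\rangle$ denotes the entrywise inner product, and $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ denote entrywise norms. A tensor has *rank at most $m$* if it is a sum of $m$ outer products of real vectors. We use the following published results.

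**Fact 1** (Dolbeault, Krieg and Ullrich [14, Theorem 1]). *Let $(\phi_w)$ be a countable family of measurable functions on a probability space, with $\sum_w\phi_w^2$ bounded. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(\mathbb E[\phi_w\phi_{w'}])$. For each $n$, there is a linear method using $c_0n$ point values that recovers every $f=\sum_w a_w\phi_w$ with*

$$
\|f-\hat f\|_{L^2}^2\le \frac{\|a\|_2^2}{n}\sum_{i>n}\lambda_i .
$$

*Here $c_0$ is a universal constant.*

**Fact 2** (Richter–Tchakaloff theorem; see [15]). *Given a finite positive measure on a set and $N$ integrable functions, there is a positive measure with at most $N$ atoms in that set that gives these functions the same integrals.*

**Fact 3** (Warren [16]). *If $N\ge v$, then $N$ real polynomials of degree at most $k$ in $v$ variables realize at most $(4ekN/v)^v$ sign patterns in $\{-1,1\}^N$.*

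## III. Basis Functions and Surrogates for Arbitrary Correlations

### A. Local Expansion

Write $\|x\|_t^2=\sum_jj^{-2t}x_j^2$ for the weighted norms with index $t$ or $s$ below, and $\|x\|$ for the Euclidean norm. Fix $s\in(\frac12,\beta-\frac12)$ and define

$$
A=2e\Big(\sum_{j\ge1}b_j^2j^{2s}\Big)^{1/2},\qquad
D=\operatorname{diag}(Aj^{-s}),\qquad
G(x)=\exp\Big(1+\sum_jb_j|x_j|\Big).
$$

Our first step replaces the coordinatewise assumption (1) by a bound that is invariant under rotations of the scaled variables. We can then choose coordinates to suit the correlation.

**Lemma 1 (Local expansion).** *For $y\in\mathcal F_d$ and $x\in\Omega^d$, there are symmetric tensors $\mathcal C_k$ with $\|\mathcal C_k\|_F\le2^{-k}G(x)$ such that*

$$
y(x+v)=\sum_{k\ge0}\langle\mathcal C_k,(Dv)^{\otimes k}\rangle\qquad\text{for }\|Dv\|\le1. \tag{4}
$$

*Proof.* See Appendix A. ∎

A bounded number of such expansions covers the cube. The next lemma shows that $n^{o(1)}$ expansions cover a Gaussian law, up to negligible probability.

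**Lemma 2 (Gaussian splitting).** *Fix $t\in(\frac12,\beta-\frac12)$ and $h>0$, and put $J=\lceil(\log n)^{1/2+1/(4t)}\rceil$. Let $g\in\mathbb R^d$ be centered Gaussian with variances at most $1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $(j^{-t}g_j)_j$, padded with zeros. Split $g=g'+g''$ into independent parts, where $g'$ corresponds to the first $J$ principal components of this scaled vector. Thus $g'$ lies in a subspace $V$ of dimension at most $J$. Then:*

1. *$\lambda_i\le Ci^{-2t}$.*
2. *The ball $Z=\{x\in V:\|x\|_t\le(\log n)^{2/3}\}$ has an $h$-net of $n^{o(1)}$ points. Also, $G(u+x)\le n^{o(1)}$ for $x\in Z$ and $u\in[-1,1]^d$.*
3. *The events $g'\notin Z$ and $\|g''\|_t>h$ have negligible probability. Moreover, $(\mathbb E\|g''\|_t^p)^{1/p}=o(1)$ for $1\le p=O(\log n)$.*

*Proof.* See Appendix A. ∎

### B. Basis Construction

For a word $w=(j_1,\dots,j_k)$ of parameter indices, define the scaled monomial

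$$
\phi_w(x+v)=\prod_{i=1}^k(Dv)_{j_i}. \tag{5}
$$

The empty word gives the constant $1$. We build the surrogate in three steps.

1. Divide the bulk of the law into small cells.
2. On each cell, form the moment matrix of (5) under the conditional law. Its leading eigenvectors define the basis functions.
3. Fit the coefficients by the weighted least-squares method behind Fact 1.

The sum of the trailing eigenvalues of a moment matrix is bounded by the corresponding sum of diagonal entries. This bound holds whatever the off-diagonal entries are, so independence is never needed.

### C. Theoretical Analysis

**Theorem 1 (Surrogates under arbitrary correlation).** *For every $\varepsilon>0$ and every $\rho\in\mathcal P_{\rm box}\cup\mathcal P_{\rm ker}\cup\mathcal P_r$,*

$$
e_m^{\rm det}(\rho)\le e_m^{\rm sur}(\rho)\le Cm^{-(\beta-1/2)+\varepsilon},
\qquad e_m^{\rm ran}(\rho)\le Cm^{-\beta+\varepsilon}.
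$$

*Proof.* See Appendix B. ∎

The choice of basis matters. The Cholesky basis of [1] orthonormalizes the monomials in graded order, beginning with $1,\xi_1,\dots,\xi_d$.

**Proposition 1 (Loss of sparsity).** *There is a law in $\mathcal P_1$ with the following property. For each $n$, there are $d$ and a linear output $y\in\mathcal F_d$ whose best $n$-term approximation in the Cholesky basis has $L^2$ error at least $cn^{-(\beta-1)}$.*

*Proof.* Let the $\eta_j$ be independent standard Gaussians, and put $\xi_1=\eta_1$. For each $N=3^\ell$, $\ell\ge0$, define

$$
\xi_j=\eta_j\quad(N<j\le2N),\qquad
\xi_j=\frac1{\sqrt2}\Big(\eta_j+\frac1{\sqrt N}\sum_{N<i\le2N}\eta_i\Big)\quad(2N<j\le3N).
$$

This transformation is lower triangular with positive diagonal, so the basis functions of degree one are the $\eta_j$. The output $y=b_{3N}\sum_{2N<j\le3N}\xi_j$ belongs to $\mathcal F_{3N}$, and $N$ of its coefficients equal $b_{3N}\sqrt{N/2}$. Take the smallest $N\ge2n$. Any $n$ terms omit at least half of these coefficients, so the error is at least $b_{3N}N/2$. ∎

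## IV. Mean Value Computation for Gaussian Mixtures

### A. From Moments to Tensor Traces

For a centered Gaussian vector $z$ with covariance $\Gamma$, the odd moments vanish and Isserlis' formula gives

$$
\mathbb E\langle\mathcal C_{2k},z^{\otimes2k}\rangle=(2k-1)!!\,\langle\mathcal C_{2k},\Gamma^{\otimes k}\rangle . \tag{6}
$$

The simulator gives access to $\mathcal C_{2k}$ through

$$
\langle\mathcal C_{2k},u_1u_1^T\otimes\cdots\otimes u_ku_k^T\rangle
=\frac1{(2k)!}\,\partial_{D^{-1}u_1}^2\cdots\partial_{D^{-1}u_k}^2y(x). \tag{7}
$$

A product of $k$ central second differences approximates (7) from $3^k$ real samples. By Cauchy's estimates, its error tends to zero with the step size, uniformly over $\mathcal F_d$. We therefore need to approximate a product of covariance matrices by a few tensors of the form used in (7).

### B. A Sparse Tensor Trace Formula

For one matrix, the deterministic approximation keeps the leading eigenpairs. The randomized approximation also samples the remainder, an idea taken from the Hutch++ trace estimator [17]. We combine these approximations by Smolyak's construction; see [18] for its randomized form.

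**Lemma 3 (Tensor trace estimation).** *Let $s>\frac12$ and $0<\varepsilon<\frac12$. Put $a=2s-\frac12$ in the deterministic case and $a=2s+\frac12$ in the randomized case. There is $\nu>0$, depending only on $s$ and $\varepsilon$, with the following property.*

*Let $k,n\ge1$, and let $B_1,\dots,B_k$ be positive semidefinite matrices whose $i$-th eigenvalues are at most $\nu i^{-2s}$. Then there is a deterministic, respectively random, linear combination $X$ of at most $3^{-k}n^{1+\varepsilon}$ tensors $\bigotimes_{q=1}^k u_qu_q^T$, with $u_q\in\operatorname{range}B_q$, such that every tensor $T$ satisfies*

$$
\big(\mathbb E\langle T,B_1\otimes\cdots\otimes B_k-X\rangle^2\big)^{1/2}\le n^{-a+\varepsilon}\|T\|_F .
$$

*Proof.* See Appendix C. ∎

One difficulty remains. The degree $k$ must grow like $\log n$, so the factor $(2k-1)!!$ in (6) exceeds every power of $n$. We remove it by distributing the principal components cyclically among $J$ groups. The eigenvalues in each group are then small enough to absorb the factorial, and the symmetry of $\mathcal C_{2k}$ absorbs the resulting multinomial coefficients.

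> **Algorithm 1: Mean value for one Gaussian component $\mu+g$**
>
> 1. Split $g=g'+g''$ by Lemma 2 with $t=s$.
> 2. Replace $\mu+g'$ by a positive rule with $n^{o(1)}$ nodes.
> 3. At each node, apply (6) to $Dg''$ up to degree $K=\lceil2\beta\log_2n\rceil$.
> 4. Divide the covariance of $Dg''$ into $J$ cyclic groups and expand its tensor powers.
> 5. Estimate each term by Lemma 3 and (7), and add the results.

**Theorem 2 (Gaussian mixtures).** *For every $\varepsilon>0$ and $\rho\in\mathcal P_r$,*

$$
e_m^{\rm det}(\rho)\le C(m/r)^{-(2\beta-3/2)+\varepsilon},\qquad
e_m^{\rm ran}(\rho)\le C(m/r)^{-(2\beta-1/2)+\varepsilon}
$$

*for all $m\ge r$. The constant depends only on $\beta,\theta,\varepsilon$.*

*Proof.* See Appendix D. ∎

## V. Lower Bounds: Why Adaptive Sampling Cannot Do Better

### A. Rigid Moment Tensors

Let $\mathcal J_1,\dots,\mathcal J_k\subset\{1,\dots,d\}$ be disjoint groups of $n$ indices each. Their moment tensor is

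$$
\mathcal M=\mathbb E[\xi_{\mathcal J_1}\otimes\cdots\otimes\xi_{\mathcal J_k}].
$$

A rule with $m$ nodes replaces $\mathcal M$ by a tensor of rank at most $m$. The next lemma shows that adaptive and nonlinear methods face the same restriction. Its proof uses the fooling-function and average-case arguments of Bakhvalov; see [19].

**Lemma 4 (From moments to errors).** *Let $R=\inf\{\|\mathcal M-\mathcal Q\|_1:\operatorname{rank}\mathcal Q\le m\}$. Then*

$$
e_m^{\rm det}(\rho)\ge\frac{b_d^k}{k!}\,R,\qquad
e_m^{\rm ran}(\rho)\ge\frac{b_d^k}{k!}\,\frac{R}{4n^{k/2}\sqrt{\log(20n^k)}} .
$$

We bound $R$ by counting sign patterns, as Alon, Frankl and Rödl [20] did for matrices.

**Lemma 5 (Rigidity).** *For each $k\ge2$, there are $c_k>0$ and $n_k$ such that the following holds for $n\ge n_k$. With probability at least $3/4$, a tensor $S$ of order $k$ and side length $n$ with independent uniform signs satisfies*

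$$
\|S-\mathcal Q\|_1\ge n^k/4\qquad\text{whenever }\operatorname{rank}\mathcal Q\le c_kn^{k-1}. \tag{8}
$$

*Proof of Lemmas 4 and 5.* See Appendix E. ∎

### B. Gaussian Correlation

A covariance matrix can contain a rigid tensor of order two. This suffices to match Theorem 2.

**Theorem 3 (Optimality for Gaussian laws).** *There is a centered Gaussian law $\rho\in\mathcal P_1$, whose covariance matrices have all their eigenvalues in $[\frac12,\frac32]$, such that for all $m\ge1$,*

$$
e_m^{\rm sur}(\rho)\ge cm^{-(\beta-1/2)},\qquad
e_m^{\rm det}(\rho)\ge cm^{-(2\beta-3/2)},\qquad
e_m^{\rm ran}(\rho)\ge \frac{c\,m^{-(2\beta-1/2)}}{\sqrt{\log(2m)}} .
$$

*Proof.* See Appendix F. ∎

### C. Non-Gaussian Correlation

The higher moments of a Gaussian law are determined by its first two. A non-Gaussian law has no such constraint, and a small perturbation of independence can contain rigid tensors of every high order.

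**Theorem 4 (Weak dependence halves the rate).** *Let $0<\delta\le\frac13$ and $q\in\mathbb N$. There are two laws with the following properties.*

1. *The law $\rho_{\rm box}\in\mathcal P_{\rm box}$ has a density in $[1-\delta,1+\delta]$ with respect to the uniform product law. Any $q$ of its coordinates are independent and uniform.*
2. *The law $\rho_{\rm ker}\in\mathcal P_{\rm ker}$ has finite-dimensional densities $p_d$ with $\frac12\mathbf I\preceq-\nabla^2\log p_d\preceq\mathbf I$.*

*For both laws and every $\varepsilon>0$, there is $c>0$ such that for all $m\ge1$,*

$$
e_m^{\rm sur}\ge e_m^{\rm det}\ge c\,m^{-(\beta-1/2)-\varepsilon},\qquad
e_m^{\rm ran}\ge c\,m^{-\beta-\varepsilon}. \tag{9}
$$

*Proof.* See Appendix G. ∎

Theorems 1–4 establish the last three rows of Table I. In particular, reading the mean value off an optimal surrogate attains the best deterministic exponent for general correlations, although it is suboptimal for independent parameters. The slow rate is also the typical one.

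**Corollary 1 (Generic laws are slow).** *In the complete metric space $\mathcal P_{\rm box}$ with the total variation distance, the laws satisfying $e_m^{\rm det}=O(m^{-a})$ for some $a>\beta-\frac12$ form a meagre set.*

*Proof.* Fix $L\in\mathbb N$ and a rational $a>\beta-\frac12$. Let $E$ be the set of laws with $e_m^{\rm det}\le Lm^{-a}$ for all $m$. Outputs are uniformly bounded on the cube, so $e_m^{\rm det}$ is Lipschitz in total variation and $E$ is closed.

Suppose that $\rho$ is an interior point of $E$. Then $\rho'=(1-\eta)\rho+\eta\rho_{\rm box}$ belongs to $E$ for some $\eta\in(0,1)$. Combining methods for $\rho$ and $\rho'$ gives $e_{2m}^{\rm det}(\rho_{\rm box})\le2L\eta^{-1}m^{-a}$, which contradicts (9). Hence $E$ is nowhere dense. Take the countable union over $L$ and $a$. ∎

*Remark 1 (Finite mixtures).* For each $m$, the proof of (9) uses only one moment tensor, with $O(m^{k/(k-1)})$ entries. By Fact 2, the mixing law can be replaced by one with that many atoms. Thus, for each $m$, (9) holds for some Gaussian mixture with identity covariance and $O(m^{1+\varepsilon})$ components. The dependence on $r$ in Theorem 2 therefore cannot be removed.

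*Remark 2 (Sensitivities).* The lower bounds for the mean value persist if each simulation also returns the full gradient. For the multilinear outputs in Appendix E, the value and gradient at one point test a linear space of tensors of rank at most $k$. It suffices to replace $m$ by $km$ in the definition of $R$.

## VI. Conclusion

We have determined the optimal dimension-independent exponents for surrogates and mean values under three families of correlated parameters. Correlation does not reduce the surrogate exponent, provided the basis is adapted to the law. For the mean value, a fixed Gaussian mixture retains most of the speed of the independent case, whereas general dependence halves the deterministic exponent.

These results count exact simulator calls. They do not address arithmetic cost or simulation noise: the sample selection in Fact 1 is nonconstructive, and Algorithm 1 uses finite differences. The sharp rate when the number of mixture components grows like $m^\gamma$, $0<\gamma<1$, remains open.

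## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** On the complex ball $\sum_jb_j|v_j|<1$, the function $v\mapsto y(x+v)$ is holomorphic and bounded by $G(x)$. Its series of homogeneous Taylor polynomials converges there, and each of these polynomials is bounded by $G(x)$ by Cauchy's estimate. By polarization, the symmetric coefficient tensor $T_k$ of degree $k$ satisfies

$$
|(T_k)_{j_1\dots j_k}|\le\frac{k^k}{k!}G(x)\prod_ib_{j_i}\le e^kG(x)\prod_ib_{j_i}.
$$

Define $\mathcal C_k$ by dividing each entry by $\prod_iD_{j_ij_i}$. Since $\sum_j(b_j/D_{jj})^2\le(2e)^{-2}$, we obtain $\|\mathcal C_k\|_F\le2^{-k}G(x)$. The same inequality gives $\sum_jb_j|v_j|\le\|Dv\|/(2e)$, so (4) holds for $\|Dv\|\le1$. ∎

**Lemma 2.** The $q$ largest eigenvalues of a positive semidefinite matrix sum to at least as much as any $q$ diagonal entries. Therefore

$$
\sum_{i>q}\lambda_i\le\sum_{j>q}j^{-2t}\le C(q+1)^{1-2t}.
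$$

Taking $q=\lfloor i/2\rfloor$ proves part 1.

The volume bound gives a net of size $(C\log n)^J$. This is $n^{o(1)}$ because $\frac12+\frac1{4t}<1$. Since $t<\beta-\frac12$, Cauchy–Schwarz gives $\sum_jb_j|x_j|\le C\|x\|_t$. This proves part 2.

Gaussian concentration gives, for $w\ge0$,

$$
\mathbb P(\|g'\|_t>C+w)\le e^{-cw^2},\qquad
\mathbb P(\|g''\|_t>CJ^{1/2-t}+w)\le e^{-cw^2J^{2t}}.
$$

We have $J^{2t}\ge(\log n)^{t+1/2}$ with $t+\frac12>1$, so both events in part 3 have negligible probability. Integrating the second tail bound gives

$$
(\mathbb E\|g''\|_t^p)^{1/p}\le C(J^{1/2-t}+\sqrt p\,J^{-t}),
$$

which is $o(1)$ for $p=O(\log n)$. ∎

## Appendix B: Proof of Theorem 1

Fix $\frac12<t<s<\beta-\frac12$. Define $\kappa>1$ by $\kappa^{2t}=2\sum_{j\ge1}j^{-2t}$, and put $h_0=(2A\kappa^{s-t})^{-1}$.

*Step 1: One cell.* Consider any probability law on a subset of $\Omega^d$ whose points $x+v$ satisfy $\|v\|_t\le h_0$, for a fixed center $x\in\Omega^d$. There $\|Dv\|\le\frac12$. By Lemma 1, $y=\sum_wa_w\phi_w$ with $\|a\|_2^2\le\frac43G(x)^2$.

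Give the word $w=(j_1,\dots,j_k)$ the weight $W_w=\prod_i(\kappa j_i)$. Summing over the words of each length gives

$$
\sum_wW_w^{-2t}\le2,\qquad
\sum_wW_w^{2(s-t)}\phi_w^2=\sum_{k\ge0}\big(A\kappa^{s-t}\|v\|_t\big)^{2k}\le\frac43 .
$$

Put $N=(n/2)^{1/(2t)}$. By the first inequality, at most $n$ words have $W_w\le N$. By the second, the eigenvalues of the moment matrix satisfy

$$
\sum_{i>n}\lambda_i\le\sum_{W_w>N}\mathbb E[\phi_w^2]\le\frac43N^{-2(s-t)}\le Cn^{1-s/t}.
$$

Fact 1 now gives the $L^2$ error $CG(x)n^{-s/(2t)}$ from $c_0n$ samples.

*Step 2: Covering the law.* The cube has an $(h_0/3)$-net in $\|\cdot\|_t$ whose size is bounded independently of $d$. To construct it, set all coordinates beyond a fixed index to zero and use a grid for the others.

For a law in $\mathcal P_{\rm ker}$, apply Lemma 2 with $h=h_0/3$, and use as centers all sums of a point of each net. A law in $\mathcal P_r$ is a mixture of at most $r$ laws in $\mathcal P_{\rm ker}$, so we take the union of their centers. In every case, we obtain $n^{o(1)}$ balls of radius $h_0$ that cover all but a negligible part of $\rho$. Their centers satisfy $G\le n^{o(1)}$.

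*Step 3: Assembly.* Divide the union of the balls into disjoint Borel cells, each contained in one ball. Apply Step 1 to the conditional law on each cell of positive mass, and set $\hat y=0$ elsewhere. By (3) and Cauchy–Schwarz, the uncovered part contributes a negligible error. Averaging the squared errors over the cells gives

$$
\|y-\hat y\|_{L^2(\rho)}\le n^{-s/(2t)+o(1)}
$$

from $n^{1+o(1)}$ samples. Choose $s$ close to $\beta-\frac12$ and $t$ close to $\frac12$. This proves the surrogate bound, and (2) gives the other two. ∎

## Appendix C: Proof of Lemma 3

For a random tensor $Y$, define the norm

$$
\|Y\|_*=\sup_{\|T\|_F\le1}\big(\mathbb E\langle T,Y\rangle^2\big)^{1/2}.
$$

Its square is the largest eigenvalue of $\mathbb E[\operatorname{vec}(Y)\operatorname{vec}(Y)^T]$. Hence $\|Y\otimes Y'\|_*=\|Y\|_*\|Y'\|_*$ for independent $Y,Y'$. For deterministic $Y$, it equals $\|Y\|_F$.

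*Step 1: One matrix.* Let $B$ have eigenvalues at most $\nu i^{-2s}$, and put $X_0=0$. We construct sums $X_\ell$ of at most $2^\ell$ matrices $uu^T$, with $u\in\operatorname{range}B$, such that

$$
\|B-X_\ell\|_*\le C\nu2^{-a\ell}\qquad(\ell\ge0). \tag{10}
$$

The case $\ell=0$ follows from $\|B\|_F\le C\nu$. In the deterministic case, keep the first $2^\ell$ eigenpairs. The squared error is at most $\nu^2\sum_{i>2^\ell}i^{-4s}$, which gives (10).

In the randomized case, put $p=2^{\ell-1}$ and write $B=B'+B''$, where $B'$ contains the first $p$ eigenpairs. Draw independent vectors $w_i\sim\mathcal N(0,B'')$, and set

$$
X_\ell=B'+\frac1p\sum_{i=1}^pw_iw_i^T.
$$

It suffices to test against symmetric $T$, for which

$$
\mathbb E\langle T,B-X_\ell\rangle^2=\frac2p\big\|(B'')^{1/2}T(B'')^{1/2}\big\|_F^2\le2\nu^2p^{-4s-1}\|T\|_F^2 .
$$

This again gives (10).

In both cases, $\Delta_\ell=X_\ell-X_{\ell-1}$ has at most $2^{\ell+1}$ terms and satisfies $\|\Delta_\ell\|_*\le C_1\nu2^{-a\ell}$, where $C_1$ depends only on $s$.

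*Step 2: Tensor products.* Carry out Step 1 independently for $B_1,\dots,B_k$. Then

$$
B_1\otimes\cdots\otimes B_k=\sum_{\ell_1,\dots,\ell_k\ge1}\Delta^{(1)}_{\ell_1}\otimes\cdots\otimes\Delta^{(k)}_{\ell_k},
$$

with absolute convergence in $\|\cdot\|_*$. Put $|\boldsymbol\ell|=\sum_q\ell_q$, $\sigma=\sum_{\ell\ge1}2^{-\varepsilon\ell}$ and $P=6\sigma>1$. Let $X$ be the sum of the terms with $P^k2^{|\boldsymbol\ell|}\le n$.

The number of elementary tensors in $X$, multiplied by $3^k$, is at most

$$
\sum_{\boldsymbol\ell}6^k2^{|\boldsymbol\ell|}\Big(\frac n{P^k2^{|\boldsymbol\ell|}}\Big)^{1+\varepsilon}
=n^{1+\varepsilon}\Big(\frac{6\sigma}{P^{1+\varepsilon}}\Big)^k\le n^{1+\varepsilon}.
$$

The omitted terms have total norm at most

$$
\sum_{\boldsymbol\ell}(C_1\nu)^k2^{-a|\boldsymbol\ell|}\Big(\frac{P^k2^{|\boldsymbol\ell|}}n\Big)^{a-\varepsilon}
=n^{-a+\varepsilon}\big(C_1\nu P^{a-\varepsilon}\sigma\big)^k.
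$$

Choose $\nu=(C_1P^{a-\varepsilon}\sigma)^{-1}$. ∎

## Appendix D: Proof of Theorem 2

We give $\lfloor m/r\rfloor$ samples to each component, so it suffices to treat one Gaussian vector $\xi=\mu+g$. Fix $s\in(\frac12,\beta-\frac12)$, and apply Lemma 2 with $t=s$ and $h=1/A$. Put $K=\lceil2\beta\log_2n\rceil$. Then

$$
2^{-K}\le n^{-2\beta},\qquad (K+1)^J=n^{o(1)},\qquad KJ^{-2s}=o(1). \tag{11}
$$

*Step 1: The leading components.* Define $H(x)=\mathbb E[y(x+g'')]$, so that $\mathbb E[y(\xi)]=\mathbb E[H(\mu+g')]$. The coordinates of $g''$ have variances at most $1$. By (3), $H$ is holomorphic on $U_d$ and $H/C\in\mathcal F_d$.

Partition $Z$ into $n^{o(1)}$ cells, each within distance $h$ of a net point. By Lemma 1, on each cell $H(\mu+\cdot)$ differs by at most $n^{o(1)}2^{-K}$ from a polynomial of degree $K$ on $V$. These polynomials form a space of dimension at most $(K+1)^J$. Apply Fact 2 to this space and to the law of $g'$ on each cell. The event $g'\notin Z$ contributes a negligible amount, by Cauchy–Schwarz and (3). We obtain

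$$
\Big|\mathbb E[y(\xi)]-\sum_i\omega_iH(x_i)\Big|\le n^{-2\beta+o(1)}, \tag{12}
$$

where $\omega_i\ge0$ and $\sum_i\omega_i\le1$. There are $n^{o(1)}$ nodes, they do not depend on $y$, and $G(x_i)\le n^{o(1)}$.

*Step 2: Expansion at a node.* Fix a node $x$, with Taylor tensors $\mathcal C_k$ from Lemma 1. Put $z=Dg''$ and $P_K(z)=\sum_{k\le K}\langle\mathcal C_k,z^{\otimes k}\rangle$.

On the event $\|z\|\le1$, we have $|y(x+g'')-P_K(z)|\le G(x)2^{-K}$. The complementary event has negligible probability. By (3), $y(x+g'')$ has $L^2$ norm at most $CG(x)$. By Lemma 2, $\mathbb E\|z\|^{2k}\le1$ for all $k\le K$ when $n$ is large, so $P_K(z)$ has $L^2$ norm at most $2G(x)$. Cauchy–Schwarz and (6) now give

$$
\Big|H(x)-\sum_{2k\le K}(2k-1)!!\,\langle\mathcal C_{2k},\Gamma^{\otimes k}\rangle\Big|\le n^{-2\beta+o(1)}, \tag{13}
$$

where $\Gamma=\operatorname{Cov}(z)$. The term $k=0$ is $y(x)$ and costs one sample.

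*Step 3: Removing the factorial.* The nonzero eigenvalues of $\Gamma$ are among the numbers $A^2\lambda_i$ with $i>J$. Write $\Gamma=\sum_{q=1}^J\Gamma_q$, where $\Gamma_q$ contains the eigenpairs with indices $iJ+q$, $i\ge1$. The ranges $E_q$ of these matrices are mutually orthogonal. The $i$-th eigenvalue of $B_q=K\Gamma_q$ is at most $CKJ^{-2s}i^{-2s}$. By (11), every $B_q$ satisfies the hypothesis of Lemma 3 when $n$ is large.

For $\alpha\in\mathbb N_0^J$ with $|\alpha|=k$, let $\Pi_\alpha$ be the orthogonal projection onto $\bigotimes_qE_q^{\otimes2\alpha_q}$. Since $\mathcal C_{2k}$ is symmetric,

$$
(2k-1)!!\,\langle\mathcal C_{2k},\Gamma^{\otimes k}\rangle
=\sum_{|\alpha|=k}\Big\langle T_\alpha,\bigotimes_qB_q^{\otimes\alpha_q}\Big\rangle,
\qquad
T_\alpha=\frac{(2k-1)!!}{K^k}\binom k\alpha\Pi_\alpha\mathcal C_{2k}, \tag{14}
$$

where $\binom k\alpha$ is the multinomial coefficient.

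Permuting the factors in the range of $\Pi_\alpha$ gives $\binom{2k}{2\alpha}$ mutually orthogonal subspaces. The projections of $\mathcal C_{2k}$ onto them have equal norms. Hence

$$
\|\Pi_\alpha\mathcal C_{2k}\|_F^2\le\binom{2k}{2\alpha}^{-1}\|\mathcal C_{2k}\|_F^2 .
$$

Concatenating two words with letter counts $\alpha$ shows that $\binom{2k}{2\alpha}\ge\binom k\alpha^2$. Also, $(2k-1)!!\le K^k$ because $2k\le K$. Therefore $\|T_\alpha\|_F\le G(x)$.

*Step 4: Sampling.* Apply Lemma 3 to each term in (14). Its vectors lie in the corresponding spaces $E_q$, so $\Pi_\alpha$ fixes each elementary tensor that it uses. Each required inner product with $T_\alpha$ is thus a known multiple of (7). Once the vectors have been chosen, take the difference steps so small that their total error is at most $n^{-2\beta}$ for every $y\in\mathcal F_d$.

Each term costs at most $n^{1+\varepsilon}$ samples and has estimation error at most $G(x)n^{-a+\varepsilon}$. There are at most $(K+1)^J$ terms at each of the $n^{o(1)}$ nodes. Since $a<2\beta$, (12) and (13) give the total error $n^{-a+\varepsilon+o(1)}$ from $n^{1+\varepsilon+o(1)}$ samples.

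As $s$ increases to $\beta-\frac12$, the two values of $a$ tend to $2\beta-\frac32$ and $2\beta-\frac12$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix E: Proofs of Lemmas 4 and 5

**Lemma 4.** Put $X(x)=x_{\mathcal J_1}\otimes\cdots\otimes x_{\mathcal J_k}$ and $\tau=b_d^k/k!$. Define $y_T(x)=\tau\langle T,X(x)\rangle$. If $\|T\|_\infty\le1$, then

$$
|y_T(z)|\le\frac1{k!}\Big(\sum_jb_j|z_j|\Big)^k\le\exp\Big(\sum_jb_j|z_j|\Big),
$$

so $y_T\in\mathcal F_d$. Its mean value is $\tau\langle T,\mathcal M\rangle$.

Run a deterministic method on the zero function, and let $x_1,\dots,x_m$ be its nodes. Every tensor in $L=\operatorname{span}\{X(x_i)\}$ has rank at most $m$. By duality, there is $T\perp L$ with $\|T\|_\infty\le1$ and $\langle T,\mathcal M\rangle\ge R$. The method observes only zeros for both $y_T$ and $-y_T$. Its error on one of them is at least $\tau R$.

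For the randomized bound, put $N=n^k$ and $B=\sqrt{2\log(20N)}$. Let $T$ have independent standard Gaussian entries, and apply any deterministic method to $y_{T/B}$. Each node is determined by the earlier answers. By induction, the conditional law of $T$ given all answers is Gaussian, with covariance equal to the projection onto $L^\perp$, where $L$ is now formed from the nodes of this run. The conditional standard deviation of $\langle T,\mathcal M\rangle$ is therefore the Frobenius distance from $\mathcal M$ to $L$. This is at least $R/\sqrt N$.

A Gaussian variable lies at least half a standard deviation from any given number with probability greater than $0.6$. Also, $\mathbb P(\|T\|_\infty>B)\le2Ne^{-B^2/2}=0.1$. Thus, with probability at least $\frac12$, the output belongs to $\mathcal F_d$ and the error is at least $\tau R/(2B\sqrt N)$.

Now average over the random choice of method. By Fubini's theorem, some output in $\mathcal F_d$ has mean square error at least $\tau^2R^2/(8B^2N)$, which is the claim. ∎

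**Lemma 5.** Put $N=n^k$ and $m=\lfloor c_kn^{k-1}\rfloor$, which is positive for large $n$. The entries of a tensor of rank at most $m$ are polynomials of degree $k$ in $v=kmn\le kc_kN$ variables. Since $x\log(4ek/x)\to0$ as $x\to0$, we can choose $c_k\le1/k$ so that Fact 3 allows at most $e^{N/16}$ sign patterns.

By Hoeffding's inequality, $S$ differs from a given pattern in fewer than $N/4$ positions with probability at most $e^{-N/8}$. With probability at least $1-e^{-N/16}\ge\frac34$, it therefore differs from every realizable pattern in at least $N/4$ positions. Each such position contributes at least $1$ to $\|S-\mathcal Q\|_1$.

This proves (8) when $\mathcal Q$ has no zero entry. Any other $\mathcal Q$ is a limit of such tensors, obtained by perturbing its factors, so (8) follows by continuity. ∎

## Appendix F: Proof of Theorem 3

Let $S$ be a random $n\times n$ sign matrix. The unit sphere has a $\frac14$-net of at most $9^n$ points, and $\|S\|_{\rm op}$ is at most twice the maximum of $u^TSv$ over this net. Hoeffding's inequality gives

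$$
\mathbb P(\|S\|_{\rm op}>8\sqrt n)\le81^ne^{-8n}<\tfrac14 .
$$

Hence, for each $n=3^\ell\ge n_2$, there is a sign matrix $S_n$ that satisfies both (8) and $\|S_n\|_{\rm op}\le8\sqrt n$.

Define a centered Gaussian law with unit variances as follows. The index groups $(n,2n]$ and $(2n,3n]$ have cross-covariance $S_n/(16\sqrt n)$, and all other covariances vanish. The blocks are disjoint, and their eigenvalues lie in $[\frac12,\frac32]$.

Given $m$, take the smallest of these $n$ with $c_2n\ge m$. Then $n\le Cm$, and Lemma 4 applies with $k=2$, $d=3n$ and $R\ge n^{3/2}/64$. This proves both bounds for the mean value.

For the surrogate, we use linear outputs, as in [6]. Take $d=2m$ and run a method on the zero function. The vectors orthogonal to all its nodes form a subspace of dimension at least $m$. An extreme point $w$ of the intersection of this subspace with $[-1,1]^{2m}$ has at least $m$ entries equal to $\pm1$. The outputs $\pm b_{2m}\langle w,\xi\rangle$ belong to $\mathcal F_d$, vanish at all nodes, and have $L^2$ norm at least $b_{2m}\sqrt{m/2}$. The method has at least this error on one of them. ∎

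## Appendix G: Proof of Theorem 4

Let $\pi$ be the uniform product law on $[-1,1]^{\mathbb N}$.

*Step 1: Disjoint blocks.* For each $k>q$ and each $\ell\ge1$ with $n=2^\ell\ge n_k$, consider the indices

$$
\{2^k(2i+1):kn\le i<2kn\}.
$$

These sets are disjoint for different pairs $(k,\ell)$, and their elements are less than $2^{k+2}kn$. Divide each set into $k$ groups of $n$ indices, and choose a sign tensor $S=S_{k,\ell}$ that satisfies (8).

*Step 2: A bounded function with prescribed moments.* We use a duality argument familiar from lacunary series [21]. On one block, let $p_T=\langle T,X(\xi)\rangle$, with $X$ as in Appendix E. Under $\pi$, we have $\|p_T\|_{L^2}=3^{-k/2}\|T\|_F$.

Bonami's inequality [22, Sec. 9.1] states that $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ for a multilinear polynomial of degree $k$ in independent symmetric variables of kurtosis at most $9$. Together with Hölder's inequality $\|p\|_{L^2}\le\|p\|_{L^1}^{1/3}\|p\|_{L^4}^{2/3}$, it gives $\|p_T\|_{L^2}\le3^k\|p_T\|_{L^1}$. Hence

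$$
\|T\|_F\le6^k\|p_T\|_{L^1(\pi)} .
$$

Since $\|S\|_F=n^{k/2}$, the functional $p_T\mapsto6^{-k}n^{-k/2}\langle T,S\rangle$ has norm at most $1$ on a subspace of $L^1(\pi)$. By the Hahn–Banach theorem, there is a function $h_{k,\ell}$ of the block variables with

$$
|h_{k,\ell}|\le1,\qquad \mathbb E_\pi[h_{k,\ell}X]=6^{-k}n^{-k/2}S. \tag{15}
$$

Replace $h_{k,\ell}$ by its odd part in each of the $k$ groups in turn. This preserves (15), because $X$ is odd in each group. Integrating $h_{k,\ell}$ over any one group now gives zero.

*Step 3: The bounded law.* Define

$$
\frac{d\rho_{\rm box}}{d\pi}=1+\delta\sum_{k,\ell}2^{-k}\ell^{-2}h_{k,\ell}.
$$

Since $\sum_{k\ge2}2^{-k}\sum_{\ell\ge1}\ell^{-2}<1$, this is a probability density with values in $[1-\delta,1+\delta]$. Any $q$ coordinates miss at least one group in every block. Their marginal law is therefore the uniform product law.

The blocks are independent under $\pi$, and $\mathbb E_\pi X=0$. Thus only $h_{k,\ell}$ contributes to the moment tensor of its own block, which equals

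$$
\mathcal M=\delta\,12^{-k}\ell^{-2}n^{-k/2}S_{k,\ell}. \tag{16}
$$

*Step 4: The rates.* Fix $k>q$. Given $m$, take the smallest admissible $n=2^\ell$ with $c_kn^{k-1}\ge m$. Then $n\le Cm^{1/(k-1)}$ and $\ell\le C\log(2m)$. By (8) and (16), $R\ge c\ell^{-2}n^{k/2}$. Lemma 4 with $d=2^{k+2}kn$ gives

$$
e_m^{\rm det}\ge\frac{c\,m^{-(\beta-1/2)k/(k-1)}}{\log^2(2m)},\qquad
e_m^{\rm ran}\ge\frac{c\,m^{-\beta k/(k-1)}}{\log^{5/2}(2m)} .
$$

The same law satisfies these bounds for every $k>q$. Choosing $k$ large proves (9).

*Step 5: The log-concave law.* Let $\rho_{\rm ker}$ be the law of $\xi=u/2+g$, where $u\sim\rho_{\rm box}$ and $g$ is an independent standard Gaussian sequence. Each entry of a block moment tensor involves distinct coordinates. The tensor therefore equals $2^{-k}$ times (16), and Step 4 applies again.

Now restrict all vectors to their first $d$ coordinates. Differentiating the Gaussian convolution gives

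$$
-\nabla^2\log p_d(x)=\mathbf I-\operatorname{Cov}(u/2\mid\xi=x).
$$

If $u$ had the law $\pi$, this conditional law would be a product law, with covariance at most $\frac14\mathbf I$. The actual conditional law has density at most $(1+\delta)/(1-\delta)\le2$ with respect to that product law. Since $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$, every variance is at most doubled. Hence $0\preceq\operatorname{Cov}(u/2\mid\xi=x)\preceq\frac12\mathbf I$, which completes the proof. ∎
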